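# Relative-Error Approximation Schemes for Continuous Optimal Transport in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport can be approximated with relative error when at least one of the two distributions is discrete. We obtain such approximations when neither is. For fixed dimension $d$ and fixed rational $p\ge1$, we give a fully polynomial-time approximation scheme for the $p$-Wasserstein cost, and for its $\lambda$-robust variant, between any two finite mixtures of Gaussians and uniform distributions on simplices with rational parameters. There is no additive error, and there is no assumption on aspect ratios, density ratios, or the distance between the distributions. The algorithm also returns a transport plan with exact marginals, in a form that can be sampled.

For two histograms on a common grid of $N$ pixels with $L$-bit entries, a randomized algorithm approximates the cost in $N^{1+o(1)}(L/\varepsilon)^{O(1)}$ time. It also handles the robust cost if the threshold is at least one pixel. For mixtures of axis-parallel boxes, we obtain an approximation scheme for partial transport that moves exactly the prescribed mass. The exponents of our polynomials depend on $d$ and $p$ and are large.

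## 1 Introduction

Let $\mu$ and $\nu$ be probability distributions on $\mathbb R^d$. A *transport plan* is a nonnegative measure $\tau$ on $\mathbb R^d\times\mathbb R^d$ with marginals $\tau_1=\mu$ and $\tau_2=\nu$. The optimal transport (OT) problem asks for a plan of minimum cost $\int\|x-y\|^p\,d\tau$.

A *partial plan* only satisfies $\tau_1\le\mu$ and $\tau_2\le\nu$. The *$\alpha$-partial* problem asks for a cheapest partial plan of mass $\alpha$. The *$\lambda$-robust* problem allows any mass and charges $\lambda$ for each untransported unit. We identify complete transport with $\lambda=\infty$ and write $\mathrm{OPT}$ for the optimal value.

Agarwal, Raghvendra, Shirzadian, and Yao [1] study the semi-discrete case, in which $\nu$ has finite support. Given integration oracles for $\mu$, they compute a $(1+\varepsilon)$-approximate robust plan in time almost linear in the support size. Histograms and Gaussian mixtures are their examples for $\mu$. We ask whether relative error remains achievable when $\nu$ is such a distribution too. The question matters most when the distributions are close, because an additive guarantee then says little.

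**Related work.** Fast relative approximations are known for discrete OT [3, 11] and semi-discrete OT [1, 2]. For two continuous inputs, the closest result is that of van Kreveld, Staals, Vaxman, and Vermeulen [14]. They treat $p=1$ for sets of segments, triangles, and simplices. Their guarantee has an additive term, and for triangles and simplices their running time is polynomial in the longest edge length after normalizing the volume. This length can be exponential in the input size. Sampling and grid methods give additive error; see [13] for recent bounds. For Gaussian mixtures, Delon and Desolneux [10] give a tractable upper bound on the cost. To our knowledge, no polynomial-time relative approximation scheme was known even for the quadratic cost between two planar histograms.

**Our results.** A *mixture* is a convex combination of finitely many components of two kinds:

- Gaussians with arbitrary, possibly singular, covariance.
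- Distributions on a simplex of dimension between $0$ and $d$ whose density is proportional to a monomial in the barycentric coordinates.

Mixtures include discrete distributions, histograms, uniform distributions on polyhedra, and piecewise-linear densities on meshes. Components may overlap. Exponents are written in unary, and all other parameters are rationals written in binary. Let $n$ be the total input length. Throughout, $d$ and the rational number $p\ge1$ are constants, and $O(\cdot)$ and $\mathrm{poly}(\cdot)$ may depend on them.

**Theorem 1.1.** *Given mixtures $\mu,\nu$, a parameter $\lambda\in(0,\infty]$, and $\varepsilon\in(0,1)$, a deterministic algorithm computes in $\mathrm{poly}(n,1/\varepsilon)$ time a number $V\le(1+\varepsilon)\mathrm{OPT}$ and a description of a plan whose $\lambda$-robust cost is at most $V$.*

The plan satisfies its marginal constraints exactly. It can be sampled exactly in expected $\mathrm{poly}(n,1/\varepsilon)$ time on a real RAM with elementary functions and uniform random reals.

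**Theorem 1.2.** *Let $\mu,\nu$ have constant density on each of the $N$ unit pixels of a rectangular grid in $\mathbb R^d$, with pixel masses proportional to nonnegative $L$-bit integers. For $\lambda\in[1,\infty]$, a $(1+\varepsilon)$-approximation of the optimal $\lambda$-robust cost can be computed with high probability in $N^{1+o(1)}(L/\varepsilon)^{O(1)}$ time.*

Theorem 1.2 concerns the value only. For partial transport, the reduction in [1] in general gives up either some mass or an additive term. We avoid both losses for boxes.

**Theorem 1.3.** *Let $\mu,\nu$ be rational convex combinations of uniform distributions on axis-parallel boxes with rational corners. The boxes may be degenerate, for instance points. For rational $\alpha\in(0,1]$, a description of a partial plan of mass exactly $\alpha$ and cost at most $(1+\varepsilon)\mathrm{OPT}$ can be computed in $\mathrm{poly}(n,1/\varepsilon)$ time.*

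## 2 An Approximation Scheme for Continuous Optimal Transport

The algorithm for Theorem 1.1 has three steps.

1. **Decompose the domain.** We replace the inputs by piecewise-polynomial densities, with exponentially small error. We cut their supports into polynomially many cells, each parametrized by the unit cube. The cells may be arbitrarily thin. Nevertheless, applying the same small coordinatewise deformation in every cube gives a map of $\mathbb R^d$ that stretches no distance by more than $1+\varepsilon$.

2. **Compute a discrete plan.** We relax the marginal constraints to polynomially many moment constraints and compute a nearly optimal solution $\pi$ with finite support.

3. **Extract a continuous plan.** We average the images of $\pi$ under the deformations from Step 1. The averaged marginals depend almost entirely on the prescribed moments. The averaging weights reproduce $\mu$ and $\nu$ exactly, at the price of a small negative part. We implement the negative part by transporting mass backward. This adds a little common mass to both distributions, which we remove at a small relative cost.

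### 2.1 Comparison with prior work

The algorithms in [1, 2, 14] contract small regions to points. Two obstacles arise when both inputs are continuous.

First, for $p>1$ contraction overcharges short moves. Let $\mu$ be uniform on $[0,2]$, and let $\nu$ have densities $(1\pm\gamma)/2$ on the two halves. The quadratic cost is $\Theta(\gamma^2)$. After contraction to a common grid of spacing $h$, it is $\Omega(\gamma h)$. The grid therefore needs $\Omega(1/\gamma)$ points, which is exponential in the input length.

Second, two long faces can be exponentially close to each other. Resolving the gap with fat cells takes exponentially many cells, even for $p=1$.

Several of our ingredients have precedents. Moment relaxations of OT, with additive error bounds, appear in [4]. Our cells form a cylindrical decomposition [9] along regular directions, an idea from Lipschitz geometry [19]. Averaging over maps near the identity goes back to de Rham and is used in finite element theory [8]. Kernels with vanishing moments are classical. Section 4 uses the sparse transport graph of [1, 3] and Sherman's idea [18] of penalizing a residual by a crude estimate of its routing cost. Our main contribution is to show that polynomially many moments determine the transport cost up to a relative error.

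## 3 Full Algorithm Details

Put $c(x,y)=\min\{\|x-y\|^p,\lambda\}$. Robust transport is equivalent to complete transport with cost $c$ [1, 16]. Indeed, one can delete the pairs of cost $\lambda$ from a complete plan, or complete a partial plan at cost at most $\lambda$ per unit.

For a nonnegative measure $\tau$ on pairs, let $w(\tau)=(\int c\,d\tau)^{1/p}$. Let $W(\mu,\nu)$ be the minimum of $w$ over plans, so that $\mathrm{OPT}=W^p$. Since $c^{1/p}$ is a metric, $w$ is subadditive when plans are glued along a common marginal.

We write $\|\xi\|_1$ for the total variation norm. If two distributions on a set of diameter $\Delta$ differ by $\zeta$ in this norm, their maximal coupling has $w\le\Delta\zeta^{1/p}$. We assume $\varepsilon\le1/4$ and prove guarantees of the form $1+O(\varepsilon)$. Set
$$\eta=\tfrac12(\varepsilon/2)^{\lceil p\rceil}.$$

### 3.1 Reduction to piecewise-polynomial densities

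The first lemma lets us tolerate exponentially small additive errors. Moment arguments of this kind are standard for Gaussian mixtures [15].

**Lemma 3.1.** *One can test whether $\mu=\nu$ in polynomial time. If $\mu\ne\nu$, then $W(\mu,\nu)\ge2^{-\mathrm{poly}(n)}$.*

*Proof.* If $\mu\neq\nu$, then for some direction $v$ the entire function $M(z)=\int e^{z\langle v,x\rangle}d(\mu-\nu)$ is nonzero. A Gaussian contributes a multiple of $e^{az+a'z^2}$.

A simplex component is a linear image of the uniform distribution on a simplex of dimension $k\le n$: repeat each vertex one more time than its exponent. By the Hermite–Genocchi formula, it contributes $z^{-k}\sum_iP_i(z)e^{a_iz}$, with one term per original vertex and $\deg P_i\le k$.

Thus $z^nM(z)$ is a nontrivial combination of $j\le n$ linearly independent functions $P_ie^{Q_i}$ with $\deg P_i\le n$ and $\deg Q_i\le2$. Their Wronskian is $e^{\sum Q_i}$ times a nonzero polynomial of degree at most $jn+j(j-1)/2$. If $z^nM$ vanishes to order $\ell$ at zero, the Wronskian vanishes to order at least $\ell-j+1$. Hence $\ell\le2n^2$.

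So $\mu$ and $\nu$ differ in a moment $x^\beta$ with $|\beta|\le2n^2$. All these moments are rationals computable in polynomial time. This gives the test, and it shows that the difference is at least $2^{-\mathrm{poly}(n)}$. Finally,
$$|x^\beta-y^\beta|\le2|\beta|\min\{\|x-y\|,1\}\,(1+\|x\|+\|y\|)^{|\beta|}.$$
Integrate this against an optimal plan and apply Cauchy–Schwarz. Since $\min\{\|x-y\|,1\}\le\max\{1,1/\lambda\}\,c^{1/p}$, the moment difference is at most $2^{\mathrm{poly}(n)}W^{1/2}$. ∎

Call a distribution *$(D,\Lambda)$-tame* if its density is $\sum_if_i\mathbf 1_{P_i}$, where each $P_i$ is a full-dimensional rational polytope and each $f_i$ is a rational polynomial of degree at most $D$. We require $f_i$ to be positive in the interior of $P_i$. We also require that, on every open segment $x_t=(1-t)x_0+tx_1$ in that interior,
$$\Big|\frac{d}{dt}\log f_i(x_t)\Big|\le\frac{\Lambda}{t(1-t)}.\tag{1}$$

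**Lemma 3.2.** *Given a mixture $\mu$ and $\delta\in(0,1)$, one can compute a $(D,\Lambda)$-tame $\tilde\mu$ with $W(\mu,\tilde\mu)\le\delta$. Its polytopes have $O(n)$ facets in total. The time, $D$, and $\Lambda$ are $\mathrm{poly}(n,\log(1/\delta))$.*

*Proof.* We treat each component separately. Thicken a lower-dimensional simplex to a prism by adding a tiny cube in complementary coordinate directions. Its density is a product of at most $n$ nonnegative affine functions, and each factor satisfies (1) with $\Lambda=1$.

Write a Gaussian as $x_0+U\,\mathrm{diag}(\sigma_j)Z$, where $U$ is rational and invertible and $Z$ is standard normal. Replace the $\sigma_j$ by close positive rationals. Let $T_J$ be the degree-$J$ Taylor polynomial of the exponential, with $J=4R^2$ for an integer $R\ge2$. On $[-R,R]$, both $T_J(-z^2/2)$ and $T_{J-1}(-z^2/2)$ approximate $e^{-z^2/2}$ with relative error at most $e^{-R^2}$.

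Replace $Z$ by $\tilde Z$ with density proportional to $\prod_jT_J(-z_j^2/2)$ on $[-R,R]^d$. Each partial derivative of the log-density is at most $2R$ in absolute value, so (1) holds with $\Lambda=4dR^2$. Under a maximal coupling, Cauchy–Schwarz gives $\mathbb E\|Z-\tilde Z\|^p\le2^{-\Omega(R^2)}$ for large $R$. Take $R^2=\mathrm{poly}(n)+O(\log(1/\delta))$. ∎

Until Section 3.6, $\mu$ and $\nu$ are $(D,\Lambda)$-tame with $\Lambda\ge1$, and $\Delta\ge1$ bounds the diameter of the union of their supports.

### 3.2 Construction of cells

A map is *multi-affine* if it is affine in each variable separately.

**Lemma 3.3.** *Let $\mathcal H$ be a finite set of rational hyperplanes in $\mathbb R^k$, where $k\le d$. One can compute the following in polynomial time:*

- *disjoint open convex cells that avoid $\mathcal H$ and whose closures cover $\mathbb R^k$;*
- *a rational multi-affine diffeomorphism $\Phi_C:(0,1)^k\to C$ for each bounded cell $C$;*
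- *a number $1\le K\le(|\mathcal H|+2)^{O(1)}$.*

*These have the following property. Let $g_1,\dots,g_k$ be increasing $C^1$ bijections of $[0,1]$ with $|g_j'-1|\le\gamma\le1/(2K)$. Then there is a map $G$ of $\mathbb R^k$ that takes every cell onto itself, satisfies $\mathrm{Lip}(G-\mathrm{id})\le K\gamma$, and obeys*
$$G(\Phi_C(\theta))=\Phi_C(g_1(\theta_1),\dots,g_k(\theta_k)).$$

*Proof.* We use induction on $k$, the case $k=0$ being trivial. We may assume that $\mathcal H$ is nonempty.

*Cells.* Choose $v\in\{1,\dots,|\mathcal H|+1\}^k$ such that $|\langle a,v\rangle|\ge\|a\|_\infty/2$ for the normal $a$ of every hyperplane in $\mathcal H$. Such a $v$ exists: in a coordinate where $|a_j|$ is largest, at most one value of $v_j$ fails when the other coordinates are fixed.

The basis $e_1,\dots,e_{k-1},v$ has polynomially bounded condition number, so it suffices to work in its coordinates $(z,t)$. In these coordinates the hyperplanes are graphs $t=f_i(z)$ with slopes $O(1)$.

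Apply the induction hypothesis to the hyperplanes $\{f_i=f_j\}$, over all nonconstant differences $f_i-f_j$. Over each resulting cell $C'$, the $f_i$ are strictly ordered and cut $C'\times\mathbb R$ into convex cells. A bounded cell lies between consecutive graphs $f$ and $f+\varphi$ over a bounded $C'$. We parametrize it by $(z,f(z)+\theta_k\varphi(z))$, where $z=\Phi_{C'}(\theta_1,\dots,\theta_{k-1})$.

*The map.* Let $G'$ be the map on the base, with $\mathrm{Lip}(G'-\mathrm{id})\le\gamma':=K'\gamma\le1/2$. It is a homeomorphism preserving every cell. It therefore preserves the sign of every difference $\varphi=f_j-f_i$, including the sign zero.

For nonconstant $\varphi$, let $z_0$ be the point of $\{\varphi=0\}$ nearest to $z$. Then
$$|\varphi(G'z)-\varphi(z)|=|\langle\nabla\varphi,(G'z-z)-(G'z_0-z_0)\rangle|\le\gamma'|\varphi(z)|.\tag{2}$$
The same bound is trivial for constant $\varphi$. Between consecutive graphs, define
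$$G\big(z,f(z)+\theta\varphi(z)\big)=\big(G'z,\ f(G'z)+g_k(\theta)\varphi(G'z)\big).$$
Beyond an extreme graph $f$, define $G(z,f(z)+u)=(G'z,f(G'z)+u)$. Because signs are preserved, these formulas are continuous on the closed cells and agree on their overlaps.

*The Lipschitz bound.* Between two graphs, the vertical displacement is
$$[f(G'z)-f(z)]+[g_k(\theta)\varphi(G'z)-\theta\varphi(z)].$$
The first bracket is $O(\gamma')$-Lipschitz, and it is the only term beyond an extreme graph. Almost everywhere, the differential of the second bracket is
$$\Big(g_k'(\theta)\frac{\varphi(G'z)}{\varphi(z)}-1\Big)\varphi\,d\theta+(g_k(\theta)-\theta)\,d\varphi+g_k(\theta)\,d(\varphi\circ G'-\varphi).$$
Here $\varphi\,d\theta=dt-df-\theta\,d\varphi$ has norm $O(1)$. By (2), the whole expression has norm $O(\gamma+\gamma')$, however small the gap $\varphi$ is.

So $G-\mathrm{id}$ is $O(\gamma+\gamma')$-Lipschitz on each closed cell. Every segment splits into finitely many pieces lying in closed cells, so the bound holds globally. ∎

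Apply Lemma 3.3 to the facet hyperplanes of the polytopes of $\mu$ and $\nu$. Keep the cells that lie inside some polytope. Put
$$b=\frac{\varepsilon}{8dK\Lambda},\qquad E=D+d.$$
For $|s|\le b$, define
$$h_s(t)=t+s\,t(1-t).$$
This is a bijection of $[0,1]$, and its inverse has derivative within $2b$ of $1$. For $s\in[-b,b]^d$, let $G_s$ be the map of Lemma 3.3 with $g_j=h_{s_j}^{-1}$.

**Lemma 3.4.** *The following hold for $\mu$, and likewise for $\nu$.*

1. *$G_s$ is $(1+\varepsilon)$-Lipschitz.*
2. *$(G_s)_\#\mu\le2\mu$.*
3. *At each point of each cell, the density of $(G_s)_\#\mu$ is a polynomial in $s$ of degree at most $E$ in each variable.*

*Proof.* We have $\mathrm{Lip}(G_s-\mathrm{id})\le2Kb\le\varepsilon/(4d)$. This gives the first claim, and it shows that $G_s$ increases the density of Lebesgue measure by a factor of at most $4/3$.

Changing one cube coordinate from $t$ to $h_{s_j}(t)$ moves along a segment in the cell. By (1), it changes $\log f_i$ by at most $2\Lambda b$. The total change is at most $2d\Lambda b\le1/4$, and $\frac43e^{1/4}<2$. This proves the second claim.

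In the coordinates of $\Phi_C$, the density of $\mu$ is a polynomial $f$ of degree at most $D+d-1$ in each variable. The density of $(G_s)_\#\mu$ at $t$ is $f(h_{s_1}(t_1),\dots,h_{s_d}(t_d))\prod_jh'_{s_j}(t_j)$. The third claim follows because $h_s$ is affine in $s$. ∎

### 3.3 Smoothing and local moments

Let $r$ be an integer precision parameter, and put
$$a=\frac{\eta b}{64dE^2},\qquad A=\frac{r+2}{a}.$$
Let $B_0$ be the density of a sum of $r+2$ independent uniform variables on $[-1/A,1/A]$. It is even, of class $C^r$, and supported in $[-a,a]$. Differentiating one convolution factor at a time gives $|B_0^{(j)}|\le A^{j+1}$ for $j\le r$. Let $B(s)=\prod_jB_0(s_j)$.

**Lemma 3.5.** *One can compute nonnegative combinations $\kappa^+,\kappa^-$ of polynomially many translates of $B$, supported in $[-b,b]^d$, such that $\int\kappa^-\le\eta/4$ and*
$$\int P\,(\kappa^+-\kappa^-)=P(0)$$
*for all polynomials $P$ of degree at most $E$ in each variable.*

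*Proof.* Give these polynomials the supremum norm on $Q=[-b/2,b/2]^d$. By Markov's polynomial inequality, each $\partial_j$ has operator norm at most $2E^2/b$.

Let $UP(s)=\int P(s+z)B(z)\,dz$. Taylor's formula gives $\|U-I\|\le e^{2daE^2/b}-1\le\eta/16$, and so $\|U^{-1}-I\|\le\eta/8$.

Take a grid $Y\subset Q$ within $\ell_1$-distance $b/(4E^2)$ of every point of $Q$. Then $\|P\|\le2\max_Y|P|$. By Hahn–Banach, there are weights with $\sum_{z\in Y}|\omega_z|\le\eta/4$ such that
$$(U^{-1}P)(0)=P(0)+\sum_{z\in Y}\omega_zP(z)\quad\text{for all }P.$$
Linear programming finds them. Substituting $UP$ for $P$ shows that $B+\sum_z\omega_zB(\cdot-z)$ has the required integrals. Split this sum according to the signs of its coefficients. ∎

Define $S^\pm\xi=\int(G_s)_\#\xi\;\kappa^\pm(s)\,ds$. Lemmas 3.4 and 3.5 give
$$S^+\mu-S^-\mu=\mu,\qquad S^+\nu-S^-\nu=\nu,\qquad \sigma:=S^-(\mu+\nu)\le\tfrac\eta2(\mu+\nu).\tag{3}$$

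Cut $[0,1]$ at the points $2^{-i}$ and $1-2^{-i}$ for $1\le i\le r$. Then cut each part into $q$ equal intervals, where $q\ge6dA$. In this section we take $q=\lceil6dA\rceil$. Products of these intervals divide the cube of each cell into *boxes*. A box is *outer* if one of its intervals lies within $2^{-r}$ of $0$ or $1$, and *inner* otherwise.

Let $X$ be the disjoint union of the closed boxes. The maps $\Phi_C$ send $X$ to $\mathbb R^d$, and we regard $\mu,\nu$ as measures on $X$. On each box, use normalized coordinates $y\in[0,1]^d$. The vector $\mathrm{mom}(\xi)$ lists the integrals $\int_Ry^\beta d\xi$ over all boxes $R$ and all $|\beta|<r$.

**Lemma 3.6.** *For every signed measure $\xi$ on $X$,*
$$\|S^\pm\xi\|_1=O\Big(A^d\big(2^{-r}\|\xi\|_1+\|\mathrm{mom}(\xi)\|_1\big)+|\xi|(\text{outer boxes})\Big).$$
*Moreover, the outer boxes have mass $O(E^22^{-r})$ under $\mu$ and under $\nu$.*

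*Proof.* Since $\int\kappa^\pm\le2$, it suffices to treat one translate $B(\cdot-z)$ and a measure on one inner box $\prod_jI_j$.

Write $v_j=t_j(1-t_j)$. Solving $\theta_j=h_{s_j}(t_j)$ for $s_j$ shows that a unit mass at $\theta$ is smoothed to the density
$$k(\theta,t)=\prod_j\frac{B_0(s_j-z_j)\,(1+s_j(1-2t_j))}{v_j},\qquad s_j=\frac{\theta_j-t_j}{v_j}.\tag{4}$$

Let $u_j=\min_{\theta\in I_j}\theta(1-\theta)$, so that $|I_j|\le2u_j/q$. Suppose that $k(\cdot,t)$ is not identically zero on the box. Then $t_j$ is within $v_j/4$ of $I_j$, which implies $\frac45u_j\le v_j\le2u_j$. All such $t$ lie in a set of volume at most $\prod_j2u_j$. Differentiating (4) gives, for $|\beta|\le r$,
$$|\partial_y^\beta k|\le\Big(\frac{3A}{q}\Big)^{|\beta|}\prod_j\frac{3A}{v_j}.\tag{5}$$

Let $M(t)$ be the product in (5) for such $t$, and zero otherwise. Then $\int M\le(8A)^d$. Since $3A/q\le1/(2d)$, the Taylor polynomial of $k$ in $y$ of degree $r-1$ has coefficients at most $M(t)$ and remainder at most $2^{-r}M(t)$. Integrating against $\xi$ and then over $t$ proves the first claim.

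Within a cell, the marginal density of one coordinate is a nonnegative polynomial of degree less than $E$. By Markov's polynomial inequality, its maximum is at most $8E^2$ times its integral. This proves the second claim. ∎

### 3.4 Computing a discrete plan

**Lemma 3.7.** *In time polynomial in the input length, $D$, $r$, and $q$, one can compute a finitely supported distribution $\pi$ on $X\times X$ such that*
$$w(\pi)^p\le\mathrm{OPT}+3\cdot2^{-r},\qquad\|\mathrm{mom}(\pi_1-\mu)\|_1+\|\mathrm{mom}(\pi_2-\nu)\|_1\le2^{-r}.$$
*Its atoms lie in the interiors of their boxes.*

*Proof.* For $z=(x,y)$, let
$$\Psi(z)=\big(\mathrm{mom}(\delta_x-\mu),\,\mathrm{mom}(\delta_y-\nu)\big)\in[-1,1]^m.$$
Put $M=2^r(\Delta^{\lceil p\rceil}+3)$. For $u\in\mathcal U=[-M,M]^m$, define $\phi_z(u)=c(z)+\langle u,\Psi(z)\rangle$. Averaging over an optimal plan shows that $\min_z\phi_z(u)\le\mathrm{OPT}$ for every $u$.

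On each pair of boxes, minimizing over $z$ is a semi-algebraic problem in a constant number of variables. Such systems can be decided in time polynomial in their degree and bit length [17]. The objective has a Lipschitz constant of polynomial bit length. Bisection on the value and then on the coordinates therefore finds a rational interior point $z$ with $\phi_z(u)\le\mathrm{OPT}+2^{-r}$.

Run the central-cut ellipsoid method [12] on $\mathcal U$. At a center $u\in\mathcal U$, find such a $z$ and discard the points $u'$ with $\langle u'-u,\Psi(z)\rangle<0$. If $\Psi(z)=0$, return $\delta_z$. At a center outside $\mathcal U$, cut parallel to a violated facet. Every discarded $u'\in\mathcal U$ has $\phi_z(u')\le\mathrm{OPT}+2^{-r}$ for some generated $z$.

After polynomially many steps, the ellipsoid has volume below $(2^{-r}/m)^m$. Every point of $\mathcal U$ is then within $\ell_\infty$-distance $2^{-r}/m$ of a discarded point of $\mathcal U$. Hence $\max_u\min_z\phi_z(u)\le\mathrm{OPT}+2\cdot2^{-r}$, where $z$ ranges over the generated pairs.

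By the minimax theorem, some distribution $\pi$ on these pairs satisfies
$$\int c\,d\pi+M\Big\|\int\Psi\,d\pi\Big\|_1\le\mathrm{OPT}+2\cdot2^{-r}.$$
We find one by linear programming, losing another $2^{-r}$ by rounding the costs. Since $\mathrm{OPT}\le\Delta^p$, both bounds follow. ∎

### 3.5 Continuous plan from discrete plan

For $p>1$, adding common mass to both distributions can lower the transport cost drastically. The next lemma shows that a small multiple of $\mu+\nu$ has little effect.

**Lemma 3.8.** *Let $0\le t\le2\eta$, and put $\mu'=(1-t)\mu+t\nu$ and $\nu'=t\mu+(1-t)\nu$. Let $\Gamma$ be a distribution on pairs with $\|\Gamma_1-\mu'\|_1,\|\Gamma_2-\nu'\|_1\le\zeta$. Suppose all these marginals are supported in one set of diameter $\Delta$. Then for each $j\ge0$ there is a plan $\tau^{(j)}$ from $\mu$ to $\nu$ with*
$$w(\tau^{(j)})\le\frac{w(\Gamma)+2\Delta\zeta^{1/p}}{1-\varepsilon}+\varepsilon^j\Delta.$$

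*Proof.* Glue maximal couplings to both ends of $\Gamma$. This gives a plan $\Gamma'$ from $\mu'$ to $\nu'$ with $w(\Gamma')\le w(\Gamma)+2\Delta\zeta^{1/p}$.

Let $\tau^{(0)}=\mu\otimes\nu$, and write $\mathrm{diag}(\xi)$ for the plan that leaves $\xi$ in place. Obtain $\tau^{(j)}$ by gluing the three plans
$$(1-t)\,\mathrm{diag}(\mu)+t\,\tau^{(j-1)},\qquad\Gamma',\qquad t\,\tau^{(j-1)}+(1-t)\,\mathrm{diag}(\nu).$$
They go from $\mu$ to $\mu'$, then to $\nu'$, then to $\nu$. Thus $w(\tau^{(j)})\le w(\Gamma')+2t^{1/p}w(\tau^{(j-1)})$. The lemma follows because $2t^{1/p}\le\varepsilon$. ∎

**Lemma 3.9.** *The distribution $\pi$ of Lemma 3.7 yields a plan $\tau$ from $\mu$ to $\nu$ with*
$$w(\tau)\le\frac{1+\varepsilon}{1-\varepsilon}\,w(\pi)+O\big(\Delta(A^d2^{-r})^{1/p}\big).$$

*Proof.* Let $\Pi^\pm=\int(G_s\times G_s)_\#\pi\;\kappa^\pm(s)\,ds$. Let $\Pi$ be the sum of $\Pi^+$ and the reversal of $\Pi^-$. Its marginals are $S^+\pi_1+S^-\pi_2$ and $S^+\pi_2+S^-\pi_1$.

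Box masses are among the moments, so $\pi_1$ and $\pi_2$ put mass $O(E^22^{-r})$ on outer boxes. By Lemma 3.6 and (3), the marginals of $\Pi$ are within $\zeta=O(A^d2^{-r})$ of
$$S^+\mu+S^-\nu=\mu+\sigma\qquad\text{and}\qquad S^+\nu+S^-\mu=\nu+\sigma.$$
Define
$$\Gamma=\frac{\Pi+\mathrm{diag}\big(\eta(\mu+\nu)-\sigma\big)}{1+2\eta}.$$
By (3), this is a probability distribution. Its marginals are within $\zeta$ of $\mu'$ and $\nu'$ for $t=\eta/(1+2\eta)$.

Each $G_s$ is $(1+\varepsilon)$-Lipschitz, and $\int(\kappa^++\kappa^-)\le1+2\eta$. Hence $w(\Gamma)\le(1+\varepsilon)w(\pi)$. Apply Lemma 3.8 with $j=r$. ∎

### 3.6 Putting everything together

*Proof of Theorem 1.1.* If $\mu=\nu$, return the diagonal plan. Otherwise, Lemma 3.1 provides $\delta=\varepsilon2^{-\mathrm{poly}(n)}\le\varepsilon W(\mu,\nu)$.

Apply Lemma 3.2 with this $\delta$. Then apply Lemmas 3.7 and 3.9 with $r=O(\log(\Delta/(a\delta)))$, large enough that their additive errors in $w$ are at most $\delta$. Glue the couplings of Lemma 3.2 to the two ends of the resulting plan. The final plan satisfies
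$$w(\tau)\le\frac{1+\varepsilon}{1-\varepsilon}\,w(\pi)+3\delta,\qquad\text{where } w(\pi)\le W(\mu,\nu)+3\delta.$$
Let $V$ be the $p$-th power of the first bound, rounded up. Then $V\le(1+O(\varepsilon))\mathrm{OPT}$. The parameters $D,\Lambda,K,1/a,r,q$ and all bit lengths are $\mathrm{poly}(n,1/\varepsilon)$. ∎

**Sampling the plan.** The densities of $\Gamma_1$ and $\Gamma_2$ are explicit by (4) and Lemma 3.4. We can sample $\Gamma$ directly, using rejection for its diagonal part. Given the first point, its conditional law is also explicit: choose the diagonal term, or a sign and an atom of $\pi$, in proportion to density. In the second case, (4) determines $s$ and hence the second point.

A maximal coupling is sampled by the usual rejection rule, with $O(1)$ trials in expectation. Each call in the recursion of Lemma 3.8 makes $2t\le1/2$ recursive calls in expectation, on $\mu$-distributed inputs. Finally, to undo Lemma 3.2, choose a component in proportion to its density and apply its coupling.

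## 4 An Almost-Linear Time Algorithm for Histograms

We now take the pixels as cells, with translations as the maps $\Phi_C$. Then $G_s$ acts on each coordinate separately, and the density of $(G_s)_\#\mu$ is multi-affine in $s$. We may therefore take $b=a=\varepsilon/2$, $\kappa^+=B$, and $\kappa^-=0$. The maps $G_s$ are $(1+\varepsilon)$-Lipschitz, the operator $S=S^+$ fixes every histogram, and Lemma 3.6 applies with $E=1$.

Assume $\mu\ne\nu$. Their masses differ by at least $(N2^L)^{-2}$ on some pixel. Integrating the distance to the complement of that pixel gives $W=\Omega((N2^L)^{-2})$. So $r=O(L+\log(N/\varepsilon))$ makes every additive error below negligible. We choose $q$ and a rounding parameter $\gamma$ last. Factors written $\mathrm{poly}(r)$ do not depend on either.

The moment program is not a flow problem. We build a network that simulates each of its moves within a $\mathrm{poly}(r)$ factor, and we use that network to price violations of the moment constraints.

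### 4.1 Construction of the network

Choose $r$ rational points of $[0,1]$, including both endpoints, whose Lagrange polynomials are bounded by $\mathrm{poly}(r)$. Rounded Chebyshev extreme points suffice. Their products give $r^d$ *nodes* in each box, with Lagrange polynomials $\ell_u$. Different boxes have distinct nodes.

For $x$ in a box, the signed measure $[x]=\sum_u\ell_u(x)\delta_u$ has the same moments as $\delta_x$. A node $u$ of a box $R$ has supply $\int_R\ell_u\,d(\mu-\nu)$. Write $m(R)=\mu(R)+\nu(R)$. Two boxes are *near* if the centers of their pixels are within $\sqrt d/\varepsilon$, and *far* otherwise. For a sufficiently large $C=\mathrm{poly}(r)$, the network has three kinds of arcs.

1. **Chain arcs.** Two nodes of $R$ that are consecutive along an axis are joined, in each direction, by an arc of each level $i=0,\dots,r$. One unit of flow represents $2^i$ successive moves of equal length and unit mass, and costs their total cost. The capacity is $C2^{-i}m(R)$.

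2. **Bridges.** For near boxes $R\ne R'$, nodes $u\in R$ and $u'\in R'$ with $\|u-u'\|=\mathrm{dist}(R,R')$ are joined in both directions. One unit of flow represents one move and costs $c(u,u')$. By splitting nodes, we bound the total bridge flow entering a node of $R$, and the total leaving it, by $Cm(R)$.

3. **Long arcs.** Build the up-tree and down-tree of an $\varepsilon$-well-separated pair decomposition [6] of the pixel centers, as in [1, 3]. Tree arcs are free. The cost of a cross arc is an upper bound on $c$ over its two sets of pixels, accurate within $1+O(\varepsilon)$ on far pairs. One corner node of each box $R$ has an *exit arc* to the up-tree, of capacity $\mu(R)$, and an *entry arc* from the down-tree, of capacity $\nu(R)$.

Chain arcs and bridges are called *short*. Put $\|g\|_c=\sum_{e\text{ short}}c_e|g_e|$ and $\bar c=c+2^{-r}$.

**Lemma 4.1.** *Let $R,R'$ be near boxes and $0<\gamma\le1/2$. There is a set of $(r/\gamma)^{O(1)}$ pairs in $R\times R'$, and a rounding $z\mapsto\hat z$ of $R\times R'$ to this set, with $c(\hat z)\le c(z)$. Each $z=(x,y)\in R\times R'$ has a nonnegative flow $F(z)$ on the short arcs within and between these boxes, with net outflow $[x]-[y]$, such that:*

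1. *$F(z)$ is at most $\mathrm{poly}(r)2^{-i}$ on level-$i$ arcs and at most $\mathrm{poly}(r)$ on bridges.*
2. *$\|F(z)\|_c\le\mathrm{poly}(r)\,\bar c(z)$.*
3. *$\|F(z)-F(\hat z)\|_c\le\gamma\,\mathrm{poly}(r)\,\bar c(z)$.*

*Proof.* Let $y'$ be the point of $R'$ nearest to $x$, and let $x'$ be the point of $R$ nearest to $y'$. Route $x\to x'\to y'\to y$, doing the first and last legs one coordinate at a time. Every step has length at most $\|x-y\|$.

For a coordinate step, let $\rho$ be its signed length divided by the corresponding side of its box. Round $|\rho|$ down to a power of $1-\gamma$ that is at least $\gamma2^{-r}$, or to zero if no such power is available. In coordinates where the two boxes have different intervals, this determines $\hat z$. Where they share an interval, also round the smaller of $x_j,y_j$ down to a grid of relative spacing $\gamma$. No coordinate difference grows, and each normalized coordinate changes by $O(\gamma)$.

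If $R\ne R'$, then $[y']$ is a translate of $[x']$, supported on the facing face. Route the middle leg by sending $\ell_u(x')$ along the bridge at each node $u$.

Route a coordinate step along the lines of nodes parallel to it. On each edge, the required flow is a partial sum of differences of Lagrange polynomials. It therefore equals $\rho$ times a polynomial in the normalized coordinates. By Markov's polynomial inequality, this polynomial and its first derivatives are bounded by $\mathrm{poly}(r)$.

Use the largest level $i\le r$ with $|\hat\rho|\le2^{-i}$, where $\hat\rho$ is the rounded value. Put negative amounts on the reverse arcs. Then $z$ and $\hat z$ use the same levels, $|\rho|=O(2^{-i})$, and $|\rho-\hat\rho|=O(\gamma2^{-i})$. Such an arc has unit cost $O(2^i\bar c(z))$, and a bridge has unit cost at most $c(z)$. Only $\mathrm{poly}(r)$ arcs are used, so all three bounds follow. ∎

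### 4.2 Reduction to a Lipschitz convex program

Introduce a variable $f_z\ge0$ for each rounded pair $z$. For each box $R$, introduce a variable $f_R\ge0$ that reserves mass for long moves. The domain $\mathcal D$ is given by
$$f_R+\sum_{z\text{ leaving }R}f_z\le\mu(R),\qquad\sum_{z\text{ from }P\text{ to }R'}f_z\le\nu(R'),$$
for all boxes $R,R'$ and pixels $P$. It is a product of polytopes, one per pixel.

Let $Ff=\sum_zf_zF(z)$ and $\|f\|=\sum_z\bar c(z)|f_z|+\sum_R|f_R|$. For a penalty parameter $\Omega_0$, define
$$J(f)=\sum_z\bar c(z)f_z+\min_g\Big[\mathrm{long}(g)+\Omega_0\|g-Ff\|_c+\Omega_0\sum_R(g_R-f_R)_+\Big].$$
Here $g$ ranges over flows that meet all supplies and capacities, $\mathrm{long}(g)$ is the cost on long arcs, and $g_R$ is the flow on the exit arc of $R$.

Let $f\in\mathcal D$, and replace the short arcs of $g$ and of $Ff$ by the moves they represent. By the capacities and Lemma 4.1, the mass of moves starting or ending in a box $R$ is at most $Hm(R)$, where $H=\mathrm{poly}(r)\varepsilon^{-d}$. This bound is independent of $q$ and $\gamma$. Set
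$$\Omega_0=\big(H/(\eta\varepsilon^2)\big)^{\lceil p\rceil}.$$
Now take $q$ and $1/\gamma$ to be sufficiently large polynomials in $r/\varepsilon$.

**Lemma 4.2.** *Let $T=\mathrm{OPT}+2^{-r}$. Some $f\in\mathcal D$ has $\|f\|\le T$ and $J(f)\le(1+O(\varepsilon))T$.*

*Proof.* Take an optimal plan. Round its near pairs to obtain the $f_z$, and let $f_R$ be the mass of far pairs leaving $R$. Far pairs cost at least $1$, so $\|f\|\le T$.

To build $g$, route each near pair $z$ by $F(z)$, without rounding. Route each far pair $(x,y)$ from $[x]$ to the corner of its box on level-0 arcs, then through the long arcs, then to $[y]$ on level-0 arcs. The level-0 arcs cost at most $\mathrm{poly}(r)/q$ per unit mass.

This flow meets the supplies and capacities, and $g_R=f_R$. By Lemma 4.1,
$$\Omega_0\|g-Ff\|_c\le\Omega_0\,\mathrm{poly}(r)\,(\gamma+1/q)\,T\le\varepsilon T.$$
The remaining terms of $J(f)$ total at most $(1+O(\varepsilon))T$. ∎

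**Lemma 4.3.** *Every $f\in\mathcal D$ satisfies $W(\mu,\nu)\le(1+O(\varepsilon))J(f)^{1/p}+O(\Delta\zeta^{1/p})$, where $\zeta=O(HA^d2^{-r})$.*

*Proof.* Let $g$ attain the minimum in $J(f)$.

*Two sets of moves.* Let $\Pi$ consist of the near moves $f_z$, together with the corner-to-corner moves from a path decomposition of $g$ on the long arcs. Let $\Pi'$ consist of the moves represented by $g-Ff$ on short arcs, reversed where the difference is negative.

If $\Pi$ sends more than $\mu(R)$ out of $R$, the excess is at most $(g_R-f_R)_+$. Since $g_R\le\mu(R)$, we can transfer that mass of near moves from $\Pi$ to $\Pi'$. Each near move costs $O(\varepsilon^{-p})$. We now have
$$\Pi_1(R)\le\mu(R),\qquad w(\Pi)^p\le J(f),\qquad w(\Pi')^p\le O(\varepsilon^{-p})J(f)/\Omega_0.$$
All marginals of $\Pi$ and $\Pi'$ have mass $O(Hm(R))$ in each box $R$. Because $g$ meets the supplies, the measure $(\Pi+\Pi')_1-(\Pi+\Pi')_2-(\mu-\nu)$ has zero moments.

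*Smoothing.* Let $\xi\ge0$ be supported on inner boxes, with $\xi(R)\le\chi(R)$ for all $R$, where $\chi$ is a histogram. At a point $t$, the density of $S\xi$ exceeds that of $S\chi=\chi$ by at most $\sum_R\chi(R)\,\mathrm{osc}_R\,k(\cdot,t)$, summed over inner boxes.

The contributing boxes have total volume at most $\prod_jv_j$. By (5), the excess is $O(A^{d+1}/q)$ times the density of $\chi$. Our choice of $q$ thus gives $S\xi\le(1+\eta)\chi$.

Replace $\Pi$ and $\Pi'$ by their averages under $G_s\times G_s$, which increases $w$ by a factor of at most $1+\varepsilon$. The bound just proved and Lemma 3.6 give
$$\Pi_1\le(1+\eta)\mu+e',\qquad\Pi'_1\le O(H)(\mu+\nu)+e',$$
$$(\Pi+\Pi')_1-(\Pi+\Pi')_2=\mu-\nu+e.$$
Here $e'\ge0$ accounts for the outer boxes, and $\|e\|_1,\|e'\|_1\le\zeta$.

*Applying the correction in installments.* Start from $\chi_0=\mu+2\eta(\mu+\nu)+|e|+2e'$. Applying $\Pi$ gives $\chi_1=\chi_0-\Pi_1+\Pi_2$. Define
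$$\chi_2=\chi_1-\Pi'_1+\Pi'_2=\nu+2\eta(\mu+\nu)+|e|-e+2e'.$$
Both $\chi_1$ and $\chi_2$ dominate $\eta(\mu+\nu)+e'$, and so does every measure on the segment between them.

For some integer $j=O(H/\eta)$, this reserve dominates $\Pi'_1/j$. We can therefore go from $\chi_1$ to $\chi_2$ by applying $\Pi'/j$ a total of $j$ times. By the triangle inequality and the choice of $\Omega_0$,
$$W(\chi_0,\chi_2)\le w(\Pi)+j\,w(\Pi')\le(1+O(\varepsilon))J(f)^{1/p}.$$
Normalize $\chi_0$ and $\chi_2$, whose common mass is at least $1$. Then apply Lemma 3.8 with $t=2\eta/(1+4\eta)$, letting the recursion depth tend to infinity. ∎

### 4.3 Efficiency

*Proof of Theorem 1.2.* By Lemmas 4.2 and 4.3, it suffices to minimize $J$ over $\mathcal D$ within a factor $1+O(\varepsilon)$. The program and the network have size $m=N\,\mathrm{poly}(r/\varepsilon)$. The function $J$ is convex. By Lemma 4.1, it is $\mathrm{poly}(r/\varepsilon)$-Lipschitz in the weighted $\ell_1$ norm $\|f\|$.

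We use two known results.

- Entropic mirror descent minimizes a convex, $G$-Lipschitz function on a closed convex subset of $\{x\in\mathbb R^m_{\ge0}:\|x\|_1\le T'\}$ with error $O(GT'\sqrt{\log m/k})$ after $k$ steps [5].
- On $m$ arcs with integer data bounded by $U$, an exact minimum-cost flow and optimal potentials can be found with high probability in $m^{1+o(1)}\log^{O(1)}U$ time [7].

For every power of two $T'$ between $2^{-r}$ and $4\Delta^p$, run mirror descent on $\mathcal D\cap\{\|f\|\le T'\}$ to error $\varepsilon T'$. Keep the smallest value found. Some $T'$ lies in $[T,2T]$, and each run takes $\mathrm{poly}(r/\varepsilon)$ steps.

Evaluating $J$ is a minimum-cost flow problem, because each arc cost is convex with at most two linear pieces. The optimal potentials give a subgradient by duality. Round the costs to dyadic rationals within a factor $1+\varepsilon$. The interpolation data are the same in every pixel, so the flow data have a common denominator of $\mathrm{poly}(r/\varepsilon)$ bits.

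In an entropic projection, only the norm constraint couples different pixels. Bisection on its multiplier reduces the projection to convex programs of size $\mathrm{poly}(r/\varepsilon)$, one per pixel. We solve these to exponentially small error and round down to stay in $\mathcal D$. The total time is $N^{1+o(1)}(L/\varepsilon)^{O(1)}$. ∎

## 5 Partial Transport with Exact Mass

*Proof of Theorem 1.3.* Take $\lambda=\infty$, and consider the grid formed by the coordinates of all box corners. Both distributions are uniform on each relatively open face of this grid. Their common mass $\alpha_0=(\mu\wedge\nu)(\mathbb R^d)$ is therefore a rational computable in polynomial time. If $\alpha\le\alpha_0$, a diagonal plan has cost zero. Assume $\alpha>\alpha_0$.

*A lower bound.* Let $U$ be the union of the faces on which $\mu>\nu$, so that $\mu(U)-\nu(U)=1-\alpha_0$. Let $\gamma$ be smaller than every grid spacing. Let $U'\subseteq U$ consist of the points at distance at least $\gamma$ from the relative boundary of their face, and let $U''$ be the $\gamma/2$-neighborhood of $U'$.

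The set $U''$ meets a face outside $U$ only within distance $\gamma$ of that face's boundary. Hence
$$\mu(U')-\nu(U'')\ge1-\alpha_0-\gamma2^{\mathrm{poly}(n)}.$$
Every partial plan of mass $\alpha$ thus moves mass at least $\alpha-\alpha_0-\gamma2^{\mathrm{poly}(n)}$ over distance at least $\gamma/2$. A suitable $\gamma$ gives $\mathrm{OPT}\ge2^{-\mathrm{poly}(n)}$.

*The algorithm.* Represent a partial plan as a complete plan in which mass $\alpha$ is marked, and count only marked pairs in $w$. Gluing an ordinary plan $\tau'$ to either end preserves the marks and adds at most $w(\tau')$. We may therefore thicken degenerate boxes by an exponentially small amount.

Use the full-dimensional grid faces of the thickened instance as cells, with coordinatewise affine maps $\Phi_C$. As in Section 4, the maps $G_s$ are $(1+\varepsilon)$-Lipschitz, and the nonnegative kernel $B$ fixes $\mu$ and $\nu$.

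Apply Lemma 3.7 with the mark as part of $z$ and the marked mass as one more moment. Change the marks on mass at most $2^{-r}$ so that the marked mass is exactly $\alpha$. Then average over $G_s\times G_s$, keeping the marks.

By Lemma 3.6, the marginals are within $O(A^d2^{-r})$ of $\mu$ and $\nu$. Gluing maximal couplings makes them exact. The marked part has mass $\alpha$ and satisfies
$$w\le(1+\varepsilon)\mathrm{OPT}^{1/p}+O\big(\Delta(A^d2^{-r})^{1/p}\big).$$
Taking $r=\mathrm{poly}(n)+O(\log(1/\varepsilon))$ and undoing the thickening completes the proof. ∎

## 6 Conclusion

In fixed dimension, relative approximation of transport costs does not require either distribution to be discrete. Three questions remain. Can the almost-linear running time be extended from grids to planar triangulations or Gaussian mixtures? Does Theorem 1.3 hold for all mixtures, where the negative part of our kernel disturbs the transported mass? Can the cell construction be extended to regions with algebraic boundaries?
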